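\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\St}{\mathcal{S}}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}

\title{\bf Unbiased Closed-Form Dirichlet Estimators that Attain the Cram\'er--Rao Bound Uniformly in the Dimension}
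\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study constructs a closed-form estimator of the Dirichlet parameter $\ba\in(0,\infty)^k$ that is exactly unbiased and whose variance-covariance matrix is at most $1+K/N$ times the Cram\'er--Rao bound, for every sample size $N\ge N_0$. The constants $K$ and $N_0$ depend only on a lower bound for $\sum_i\alpha_i-\max_i\alpha_i$. The dimension is therefore unrestricted, and individual parameters may be arbitrarily small or large. Neither the maximum likelihood estimator nor the score-adjusted moment estimator has a risk within any constant factor of the bound in all dimensions. A necessary and sufficient condition for the existence of an unbiased estimator is also derived, and an elementary formula is shown to be unbiased whenever the condition holds. For the Beta distribution this answers a question of Papadatos. The results are applied to the Multivariate Gamma distribution.
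\end{abstract}

\noindent{\it Keywords:} Dirichlet, Multivariate Gamma, Closed-form estimators, Unbiased estimation, Cram\'er--Rao bound, High dimension

\section{Introduction}

\subsection{Study Domain}
This study deals with estimating the parameter of a Dirichlet distribution $\mathcal D_k(\ba)$ from independent and identically distributed (iid) observations. The likelihood equations have no explicit solution, and a number of closed-form substitutes for the maximum likelihood estimator (MLE) have been proposed. They are usually ranked by their asymptotic variance, with $k$ and $\ba$ held fixed.

That ranking can mislead when there are many categories. If all $\alpha_i$ are of order one, the information bound for the total $\alpha_0=\sum_i\alpha_i$ corresponds to a relative error of order $(Nk)^{-1/2}$. A relative bias of order $1/N$, which no asymptotic variance records, dominates this error as soon as $k\gg N$. The mechanism is that of \cite{neyman}. An estimator that is efficient in every dimension must therefore be essentially free of bias at a fixed sample size.

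\subsection{State of the Art}
\cite{ye} gave closed-form estimators for the Gamma distribution, and \cite{tamae} developed score-adjusted moment estimators (SAME) for the Gamma and Beta distributions. \citet[Theorem 3.6]{ot23} extended the SAME to the Dirichlet family,
\begin{equation}\label{eq:same}
\breve\alpha_i=\frac{(k-1)\overline{X_i}}{C},\qquad C:=\sum_{j=1}^k\left[\,\overline{X_j\log X_j}-\overline{X_j}\;\overline{\log X_j}\,\right],
\end{equation}
and proved its asymptotic normality for fixed $k$ and $\ba$. That theorem is the starting point of the present work. \cite{ot26} later showed that the SAME has smaller componentwise asymptotic variances than a pooled moment estimator when all $\alpha_i\ge1$, and that the order can reverse when a parameter is small.

Efficiency at a fixed parameter is already available. \cite{chang} obtained it in closed form through a likelihood-based correction of a moment estimator. \cite{ebner} obtained it for univariate families by Stein's method of moments, using an estimated optimal test function. \cite{teplitsky} studied closed-form approximations of the MLE along parameter sequences that approach the boundary, in the Gamma family among others. These works aim to reproduce the first-order behavior of the MLE. \cite{gioia} reduced the bias of the Dirichlet MLE through adjusted score equations, which are solved numerically.

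Exact unbiasedness is understood for the Gamma distribution. \cite{papadatos} proved that its shape has an unbiased estimator exactly when there are at least four observations, and one of finite variance exactly when there are at least six. He pointed out that it was not known whether the Beta parameters can be estimated without bias.

\subsection{Study Innovation}
Write $\sigma:=\alpha_0-\max_i\alpha_i$. The main result, Theorem \ref{th:main}, gives an explicit estimator with
\[
\EE(\hat\ba)=\ba,\qquad \bI^{-1}\preceq N\,\VV(\hat\ba)\preceq\left(1+\frac KN\right)\bI^{-1},
\]
where $\bI$ is the Fisher information matrix. This holds for all $k\ge2$, all $\ba$ with $\sigma\ge\delta$, and all $N\ge N_0$, with $K$ and $N_0$ depending on $\delta$ alone. A normal approximation holds with the same uniformity. The order $1/N$ is optimal, and Proposition \ref{prop:compare} shows that no such risk bound holds for the SAME or the MLE. The estimator requires arithmetic operations, logarithms, and a parameter derivative of the incomplete beta function. No equation is solved numerically.

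Theorem \ref{th:exist} determines, for each sample size and dimension, exactly where unbiased estimation is possible. It settles the Beta question, and it shows that a lower bound on $\sigma$ cannot be omitted from the main result.

Several tools are borrowed. Estimating a natural parameter by integration by parts is in the tradition of \cite{hudson}, and divergence formulas of the type used here appear in \cite{rugh} and \cite{abbn}. The variance identities are versions of the isometry of Malliavin calculus \citep{nualart}. The weight function is the optimal test function of \cite{ebner}, and the sample splitting is as in \cite{schick}. The contribution lies in the estimators built from these tools, the existence criterion, and the bounds that are uniform in $k$ and $\ba$.

\section{Foundations}
This section collects the tools on which the estimators rest. A bar denotes a sample mean, and the subscript $0$ denotes the sum of the coordinates of a vector. We abbreviate $s:=\alpha_0$. The Euclidean norm is $|\cdot|$, the $L^p$ norm is $\|\cdot\|_p$, and $\preceq$ is the positive semidefinite order. Coordinates are indexed by $i,j\in[k]$ and observations by $l,l'\in[n]$, where $k,n\ge2$. The letter $N$ is reserved for the size of a sample that is split in two.

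\subsection{Parameter Estimation}
\begin{definition}
Let $\hat\bt$ be an estimator based on $n$ iid observations, each with Fisher information $\bI$. Its \emph{risk ratio} at $\bt$ is
\[
\mathcal R(\hat\bt):=\sup_{\bu\ne\mathbf 0}\frac{n\,\EE\big[\{\bu^\top(\hat\bt-\bt)\}^2\big]}{\bu^\top\bI^{-1}\bu}.
\]
\end{definition}
In a regular exponential family, the Cram\'er--Rao inequality gives $\mathcal R\ge1$ for every estimator that is unbiased in a neighborhood of $\bt$.

\subsection{Integration by Parts}
Let $G_{il}\sim\mathcal G(\alpha_i,1)$ be independent Gamma variables and put $X_{il}:=G_{il}/G_{0l}$. Then $\bX_1,\dots,\bX_n$ is a random sample from $\mathcal D_k(\ba)$, and it is independent of the totals $G_{0l}\sim\mathcal G(s,1)$. Set $L_{il}:=\log X_{il}$, $T_i:=\sum_lL_{il}$ and $L^\star:=1+\max_{i,l}|L_{il}|$.

Write $Df(x):=xf'(x)$, and let $D_{il}$ be this operator in the variable $X_{il}$. The commuting derivatives $\partial_{il}:=\partial/\partial\log G_{il}$ act on functions of the sample as
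\[
\partial_{il}=\sum_j\left(\II_{\{i=j\}}-X_{il}\right)D_{jl}.
\]

\begin{definition}
A smooth function of the sample is \emph{tame} if it and each of its iterated $\partial$-derivatives are bounded by polynomials in $L^\star$. A \emph{field} is an operator $F=\sum_{i,l}f_{il}\partial_{il}$, and it is tame if its coefficients are. Its divergence and its Stein transform are
\[
\dv F:=\sum_{i,l}\partial_{il}f_{il},\qquad \St(F):=\sum_{i,l}(sX_{il}-\alpha_i)f_{il}-\dv F .
\]
\end{definition}
Direct computation gives
\begin{equation}\label{eq:field}
FL_{il}=f_{il}-\sum_jX_{jl}f_{jl},\qquad \St(F)=-F(\ba^\top\bT)-\dv F.
\end{equation}

\begin{lemma}\label{lem:ibp}
Let the field $F$ and the function $\varphi$ be tame. Then:
\begin{enumerate}[(i)]
\item $\EE[\varphi\,\St(F)]=\EE[F\varphi]$. In particular, $\EE[-\dv F]=\EE[F(\ba^\top\bT)]$.
\item $\EE[\St(\varphi F)^2]=\EE[\varphi^2F\St(F)+(F\varphi)^2]$.
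\item If each $f_{il}$ depends only on $X_{i1},\dots,X_{in}$, then
\[
\EE[\St(F)^2]\le\EE\Big[\sum_{i,l}sX_{il}f_{il}^2+2\sum_{i,l,l'}(D_{il'}f_{il})^2\Big].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The density of $\log G_{il}$ decays at least exponentially, so $\EE[\partial_{il}f]=\EE[(G_{il}-\alpha_i)f]$ for tame $f$. Given the sample, $G_{il}$ has mean $sX_{il}$. Taking $f=\varphi f_{il}$ and summing proves (i).

For (ii), square the identity $\St(\varphi F)=\varphi\St(F)-F\varphi$ and use (i) in the form $\EE[\varphi^2\St(F)^2]=\EE[2\varphi(F\varphi)\St(F)+\varphi^2F\St(F)]$.

For (iii), let $\partial_{jl'}F$ be the field with coefficients $\partial_{jl'}f_{il}$. Then
\[
\partial_{jl'}\St(F)=sX_{jl'}\Big(f_{jl'}-\sum_iX_{il'}f_{il'}\Big)+\St(\partial_{jl'}F).
\]
Applying (i) twice yields
\[
\EE[\St(F)^2]=\EE[F\St(F)]\le\EE\sum_{i,l}sX_{il}f_{il}^2+\EE\sum_{l,l'}\sum_{i,j}(\partial_{jl'}f_{il})(\partial_{il}f_{jl'}).
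\]
Fix $l,l'$ and put $a_i:=D_{il'}f_{il}$, $b_j:=D_{jl}f_{jl'}$. The inner sum is at most
\[
\sum_i|a_ib_i|+\sum_iX_{il}|a_i|\sum_jX_{jl'}|b_j|\le2|\mathbf a||\mathbf b|\le|\mathbf a|^2+|\mathbf b|^2.\qedhere
\]
\end{proof}
By (i), a field $W_i$ with $W_iT_j=\II_{\{i=j\}}$ produces the unbiased estimator $-\dv W_i$ of $\alpha_i$, provided its singularities are mild enough.

\subsection{Polygamma Functions}
Let $\psi$ be the digamma function, $\psi_m$ its $m$-th derivative, and $d(a):=1/\psi_1(a)$. The standard bounds $a^{-1}+a^{-2}/2<\psi_1(a)<a^{-1}+a^{-2}$ give, with $r=a/(1+a)$,
\begin{equation}\label{eq:d}
r^2<ar<d(a)<2ar,\qquad r/2<a-d(a)<r.
\end{equation}
We also use that $a-d(a)\to1/2$ as $a\to\infty$, and that $0<\log a-\psi(a)<1/a$.

\section{Dirichlet Distribution}

\subsection{Distribution Overview}
The family $\mathcal D_k(\ba)$ has density proportional to $\prod_ix_i^{\alpha_i-1}$ on the open simplex, so $\ba$ is its natural parameter and $\bT$ is sufficient. Let $i^\star$ be an index of a largest parameter, so that $\sigma=s-\alpha_{i^\star}$, and define
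\[
d_i:=d(\alpha_i),\qquad r_i:=\frac{\alpha_i}{1+\alpha_i},\qquad \omega:=\sum_ir_i,\qquad \kappa:=d(s)-\sum_id_i .
\]
The number $\omega$ acts as an effective dimension.

\begin{lemma}\label{lem:info}
The information matrix $\bI=\VV(\log\bX)$ satisfies
\[
\bu^\top\bI^{-1}\bu=\sum_iu_i^2d_i+\frac{(\bu^\top\mathbf d)^2}{\kappa},\qquad \one^\top\bI^{-1}\one\le\frac{s^2}{\kappa}.
\]
Moreover, $\kappa>0$ and $\kappa\ge\omega/2-1$. If $\sigma\ge\delta$, then $\omega\le K\kappa$, where $K$ depends only on $\delta$.
\end{lemma}
\begin{proof}
We have $\bI=\operatorname{diag}(1/d_i)-\one\one^\top/d(s)$. Positive definiteness gives $\kappa>0$, and the case $k=2$ shows that $d$ is strictly superadditive. The Sherman--Morrison formula gives the quadratic form, whose value at $\one$ is $d(s)\sum_id_i/\kappa$. The bound $\kappa\ge\omega/2-1$ follows from \eqref{eq:d}.

Let $\sigma\ge\delta$. The indices can be split into two groups with parameter sums $a,b\ge\delta/4$: isolate $i^\star$ if $\alpha_{i^\star}\ge\delta/4$, and otherwise collect indices until their sum first reaches $\delta/4$. Then $\kappa\ge d(a+b)-d(a)-d(b)$. Since $a-d(a)\to1/2$, the right side extends to a positive continuous function on the compact set $[\delta/4,\infty]^2$. Thus $\kappa$ is bounded below, and $\omega\le2\kappa+2\le K\kappa$.
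\end{proof}

\subsection{Estimators and Properties}
Three estimators are derived in this subsection. The first removes the bias of the SAME, the second introduces weights, and the third chooses the weights from the data. The moment bounds needed for the third are proved in the Appendix.

\begin{theorem}\label{th:exist}
Let $\bX_l$, $l\in[n]$, be a random sample from $\mathcal D_k(\ba)$, let $p\ge1$, and set
\[
\gamma:=\sum_{i\ne i^\star}\min\Big\{n\alpha_i,\frac{n-1}2\Big\}.
\]
With $C$ as in \eqref{eq:same}, $R_{il}:=L_{il}-\overline{L_i}-\sum_jX_{jl}(L_{jl}-\overline{L_j})$ and $C_2:=\sum_j\overline{X_jR_j^2}$, define
\[
\breve\alpha_i^{U}:=\frac{\left[(n-1)(k-1)-1-C_2/C\right]\overline{X_i}+\overline{X_iR_i}}{nC},\qquad i\in[k].
\]
\begin{enumerate}[(i)]
\item If $\gamma>p$, then $\breve\ba^U$ has a finite $p$-th moment and $\EE(\breve\ba^U)=\ba$.
\item If $\gamma\le p$, then no estimator of $\alpha_0$, and hence none of $\ba$, is unbiased in a neighborhood of $\ba$ and has a finite $p$-th moment at $\ba$.
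\end{enumerate}
\end{theorem}
\begin{proof}
In this proof, constants may depend on $n$, $k$ and $\ba$.

(i) Consider the field $H:=\sum_{i,l}(L_{il}-\overline{L_i})\partial_{il}$. By \eqref{eq:field}, $HL_{il}=R_{il}$. Since $\sum_iX_{il}R_{il}=0$ and $\overline{R_i}=-C$, we obtain
\[
\dv H=(n-1)(k-1),\quad HT_j=-nC,\quad H\overline{X_i}=\overline{X_iR_i},\quad HC=C+C_2.
\]
For $\epsilon>0$, the field
\[
W_i^\epsilon:=\frac1n\sum_l\partial_{il}-\frac{\overline{X_i}}{n(C+\epsilon)}H
\]
is tame, and $W_i^\epsilon(\ba^\top\bT)=\alpha_i-s\overline{X_i}\,\epsilon/(C+\epsilon)$. As $\epsilon\to0$, this tends boundedly to $\alpha_i$, while $-\dv W_i^\epsilon\to\breve\alpha_i^U$.

Put $y_{il}:=L_{il}-\overline{L_i}$. Then $nC=\sum_{i,l}e^{\overline{L_i}}y_{il}(e^{y_{il}}-1)$ and $nC_2\le\sum_{i,l}e^{\overline{L_i}}y_{il}^2e^{y_{il}}$. The inequality $y^2e^y\le(1+|y|)y(e^y-1)$ gives $C_2\le L^\star C$. Hence $|\dv W_i^\epsilon|\le KL^\star/C$. All moments of $L^\star$ are finite. By Lemma \ref{lem:ibp}(i), H\"older's inequality and dominated convergence, it suffices to show that $\EE(C^{-q})<\infty$ for $q<\gamma$.

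Write $x_{il}:=\sqrt{X_{il}}$. For all $i$ and $l$,
\[
C=\frac1{n^2}\sum_j\sum_{l'<l''}(X_{jl'}-X_{jl''})(L_{jl'}-L_{jl''})\ge\frac4{n^2}(x_{il}-x_{i1})^2 .
\]
Thus $C\le\epsilon$ forces $|x_{il}-x_{i1}|\le\eta:=n\sqrt\epsilon/2$. For small $\epsilon$, some $j$ then has $X_{jl}\ge1/(2k)$ for all $l$. On that set, the joint density of $(x_{il})_{i\ne j}$ is at most $K\prod_{i\ne j}\prod_lx_{il}^{2\alpha_i-1}$. Separating $x_{i1}\le2\eta$ from $x_{i1}>2\eta$, the integral over coordinate $i$ is at most
\[
K\eta^{2n\alpha_i}+K\eta^{n-1}\int_{2\eta}^1x^{n(2\alpha_i-1)}dx\le K'\eta^{\min\{2n\alpha_i,\,n-1\}}\log(1/\eta).
\]
The sum of these exponents over $i\neq j$ is smallest for $j=i^\star$. Therefore $\PP(C\le\epsilon)\le K\epsilon^\gamma\log^k(1/\epsilon)$, which proves (i).

(ii) Let $g$ be unbiased for $\alpha_0$ near $\ba$, with $\EE|g|^p<\infty$. For real $\mathbf t$ near zero,
\[
\EE\big[(g-s)e^{\mathbf t^\top\bT}\big]=(\one^\top\mathbf t)\,\EE\big[e^{\mathbf t^\top\bT}\big].
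\]
By analytic continuation this holds for all imaginary $\mathbf t$. Fourier inversion gives $\EE[(g-s)\varphi(\bT)]=\EE[\one^\top\nabla\varphi(\bT)]$ for smooth $\varphi$ of compact support. By truncation, the identity extends to smooth $\varphi$ such that $\varphi$ and $\nabla\varphi$ are bounded on the support of $\bT$.

Let $\rho:=-n\log\sum_ie^{T_i/n}$. It is almost surely positive by the inequality of arithmetic and geometric means, its gradient is bounded, and $\one^\top\nabla\rho=-1$. The choice $\varphi=e^{-\lambda\rho}$ gives $\lambda\EE[e^{-\lambda\rho}]=\EE[(g-s)e^{-\lambda\rho}]$. By H\"older's inequality,
\begin{equation}\label{eq:nec}
\lambda^p\,\EE[e^{-\lambda\rho}]\le\EE\big[|g-s|^pe^{-\lambda\rho}\big]\longrightarrow0\qquad(\lambda\to\infty).
\end{equation}
Now impose the following on each $i\ne i^\star$. If $n\alpha_i\le(n-1)/2$, require $X_{il}\le\epsilon$ for all $l$. Otherwise require $X_{i1}\in[1/(4k),1/(3k)]$ and $|X_{il}-X_{i1}|\le\sqrt\epsilon$ for all $l$. For small $\epsilon$, this event has probability at least $\epsilon^\gamma/K$.

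On the event, each coordinate, including $i^\star$, either stays below $\epsilon$, or is bounded away from zero and varies by at most $K\sqrt\epsilon$. In both cases $\overline{X_i}-e^{\overline{L_i}}\le K\epsilon$, so $\rho\le K'\epsilon$. Taking $\epsilon=1/\lambda$ gives $\EE[e^{-\lambda\rho}]\ge\lambda^{-\gamma}/K''$, and \eqref{eq:nec} forces $\gamma>p$.
\end{proof}

\begin{corollary}
The parameter $(a,b)$ of the Beta distribution has an unbiased estimator on a nonempty open set if and only if $n\ge4$ and $\min\{a,b\}>1/n$ on that set. It has one of finite variance if and only if $n\ge6$ and $\min\{a,b\}>2/n$ on that set.
\end{corollary}

The SAME uses the plain means $\overline{X_i}$. To gain efficiency, these are replaced by weighted means.

\begin{proposition}\label{prop:weighted}
Let $\bX_l$, $l\in[n]$, be a random sample from $\mathcal D_k(\ba)$. Let $v_1,\dots,v_k$ be smooth, positive and strictly decreasing on $(0,1]$, with $D^mv_i$ bounded for each $m\ge1$. Define
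\begin{align*}
w_{il}&:=\frac{v_i(X_{il})}{\sum_{l'}v_i(X_{il'})}, & g_{il}&:=\frac{Dv_i(X_{il})}{\sum_{l'}v_i(X_{il'})},\\
m_i&:=\sum_lw_{il}X_{il}, & c_i&:=-\sum_l(1-X_{il})(1-w_{il})g_{il},\\
t_{il}&:=w_{il}-\sum_jX_{jl}w_{jl}, & \dot m_i&:=\sum_lt_{il}\left[w_{il}X_{il}+g_{il}(X_{il}-m_i)\right],
\end{align*}
and $\Delta:=1-m_0$. Then $\Delta>0$ almost surely. If $\EE(\Delta^{-2})<\infty$, the weighted estimator
\begin{equation}\label{eq:weighted}
\hat\alpha_i^{v}:=c_i+\frac{m_ic_0-\dot m_i}{\Delta}-\frac{m_i\dot m_0}{\Delta^2},\qquad i\in[k],
\end{equation}
has expectation $\ba$.
\end{proposition}
\begin{proof}
Since $v_i$ is strictly decreasing, $m_i<\overline{X_i}$ almost surely, and so $\Delta>0$. Let $U_i:=\sum_lw_{il}\partial_{il}$ and $U:=\sum_iU_i$. From \eqref{eq:field} and $D_{il'}w_{il}=g_{il'}(\II_{\{l=l'\}}-w_{il})$,
\[
U_iT_j=\II_{\{i=j\}}-m_i,\quad UT_j=\Delta,\quad\dv U_i=-c_i,\quad UL_{il}=t_{il},\quad Um_i=\dot m_i .
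\]
Hence $W_i:=U_i+(m_i/\Delta)U$ satisfies $W_iT_j=\II_{\{i=j\}}$ and $-\dv W_i=\hat\alpha_i^v$. The $w_{il}$ and all their derivatives are bounded. Replacing $\Delta$ by $\Delta+\epsilon$ therefore gives tame fields, whose divergences are bounded by a fixed multiple of $\Delta^{-2}$. Apply Lemma \ref{lem:ibp}(i) and let $\epsilon\to0$.
\end{proof}

The appropriate weight is the one whose Stein transform is the score. Let $B(a,b)$ be the beta function and $I_x(a,b)$ the Beta distribution function, and set
\[
v_{a,b}(x):=-\frac{B(a,b)}{x^a(1-x)^b}\,\frac{\partial}{\partial a}I_x(a,b).
\]

\begin{lemma}\label{lem:optimal}
The function $v=v_{a,b}$ extends to $x>0$ as
\begin{equation}\label{eq:stieltjes}
v(x)=\int_0^\infty\frac{h_{a,b}(c)}{x+c}\,dc,\qquad h_{a,b}(c):=\int_0^c\Big(\frac tc\Big)^a\Big(\frac{1+t}{1+c}\Big)^b\frac{dt}{t(1+t)},
\end{equation}
and is an admissible weight in Proposition \ref{prop:weighted}. With $s=a+b$ and $X\sim\mathcal B(a,b)$,
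\begin{gather}
(sx-a)v(x)-(1-x)Dv(x)=\log x-\EE(\log X),\label{eq:ode}\\
\EE[v(X)]=\psi_1(a),\qquad\EE[Xv(X)]=\psi_1(s).\label{eq:vmom}
\end{gather}
\end{lemma}
\begin{proof}
Define $v$ by \eqref{eq:stieltjes}. By Lemma \ref{lem:h}, $h=h_{a,b}$ is positive and bounded, and is bounded by a negative power of $c$ at infinity. Also $|D^m(x+c)^{-1}|\le K_m\,x/(x+c)^2$ for $m\ge1$. Admissibility follows.

Write $\mathcal Af:=(1-x)Df+(a-sx)f$. Then $c(1+c)h'+(a+sc)h=1$ and
\[
\mathcal A\frac1{x+c}=1-s+\frac{a+sc}{x+c}-\frac{\partial}{\partial c}\frac{c(1+c)}{x+c}.
\]
Subtract the values at two points $x,y$ and integrate by parts against $h$. The boundary terms vanish, leaving
\[
\mathcal Av(x)-\mathcal Av(y)=\int_0^\infty\Big(\frac1{x+c}-\frac1{y+c}\Big)dc=\log\frac yx .
\]
For a single observation $(X,1-X)$, we have $-\mathcal Av(X)=\St(v(X)\partial_{11})$, which has mean zero. This proves \eqref{eq:ode}. Multiplying \eqref{eq:ode} by the Beta density and integrating over $(0,x)$ identifies $v$ with $v_{a,b}$. Finally, Lemma \ref{lem:ibp}(i) with $\varphi=\log(1-X)$ and $\varphi=\log X$ gives $\EE[Xv]=\psi_1(s)$ and $\EE[(1-X)v]=\psi_1(a)-\psi_1(s)$.
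\end{proof}

The parameters of the weights must be estimated, with a relative error that stays small even when $\alpha_i$ is close to zero. Put $\ell(y):=\log(1+1/y)$ and define the \emph{pilot estimator}
\begin{equation}\label{eq:pilot}
\tilde s:=\frac{1-\overline{|\bX|^2}}{\overline{|\bX|^2}-|\overline\bX|^2},\qquad
\tilde\alpha_i:=\frac{\sum_l\left[\dfrac{1-X_{il}}{1+\tilde sX_{il}}+\tilde sX_{il}\,\ell(\tilde sX_{il})\right]}{\sum_l\ell(\tilde sX_{il})}.
\end{equation}
Here $\tilde s$ is the pooled moment estimator of the total from \cite{ot26}.

\begin{definition}\label{def:final}
Split a sample of size $N\ge4$ into halves of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. On each half, evaluate \eqref{eq:weighted} with $v_i=v_{\tilde\alpha_i,\,\tilde\alpha_0-\tilde\alpha_i}$, where $\tilde\ba$ is computed from the other half. The \emph{cross-fitted estimator} $\hat\ba$ is the average of the two results, weighted by the sizes of the halves.
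\end{definition}
The estimator has no tuning constant. Since \eqref{eq:ode} expresses $Dv$ through $v$, it needs $Nk$ evaluations of the weight function.

\begin{theorem}\label{th:main}
For each $\delta\in(0,1]$ there are constants $K$ and $N_0$, depending only on $\delta$, with the following property. Let $k\ge2$, let $\ba\in(0,\infty)^k$ satisfy $\alpha_0-\max_i\alpha_i\ge\delta$, and let $\hat\ba$ be computed from a random sample of size $N\ge N_0$ from $\mathcal D_k(\ba)$. Then:
\begin{enumerate}[(i)]
\item $\EE(\hat\ba)=\ba$.
\item $\bI^{-1}\preceq N\,\VV(\hat\ba)\preceq(1+K/N)\,\bI^{-1}$. In particular, $\mathcal R(\hat\ba)\le1+K/N$.
\item With $\Phi$ the standard normal distribution function,
\[
\sup_{\bu\ne\mathbf 0}\;\sup_{x\in\mathbb R}\left|\PP\left(\frac{\sqrt N\,\bu^\top(\hat\ba-\ba)}{\sqrt{\bu^\top\bI^{-1}\bu}}\le x\right)-\Phi(x)\right|\le KN^{-1/3}.
\]
\end{enumerate}
\end{theorem}
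\begin{proof}
Consider one half, of size $n$, with the pilot taken from the other. As in the Appendix, $Y=O(b)$ means that for each $p$ we have $\|Y\|_p\le K_pb$ once $n\ge n_p$, where $K_p,n_p$ depend only on $p$ and $\delta$. Only finitely many values of $p$ are needed.

By Lemma \ref{lem:delta},
\begin{equation}\label{eq:deltainv}
(s\Delta)^{-1}=O(1/\omega).
\end{equation}
In particular, $\Delta^{-4}$ is almost surely integrable given the pilot. Proposition \ref{prop:weighted} shows that $\hat\ba^v$ is conditionally unbiased, which proves (i). Below, Lemma \ref{lem:ibp} is applied conditionally on the pilot. Its use with factors $1/\Delta$ is justified by passing to the limit from $1/(\Delta+\epsilon)$, by dominated convergence.

\emph{Decomposition.} Fix $\bu$ with $\bu^\top\bI^{-1}\bu=1$, and put $\theta:=\bu^\top\mathbf m/\Delta$ and $\theta^\star:=\bu^\top\mathbf d/\kappa$. Lemma \ref{lem:info} gives
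\begin{equation}\label{eq:norm}
\sum_iu_i^2d_i\le1,\qquad(\theta^\star)^2\le K/\omega .
\end{equation}
Let $V_{il}^\star:=d_i\,v_{\alpha_i,s-\alpha_i}(X_{il})$ and
\[
W:=\sum_i(u_i+\theta)U_i,\qquad W^\star:=\frac1n\sum_{i,l}(u_i+\theta^\star)V_{il}^\star\,\partial_{il}.
\]
Since $W=\sum_iu_iW_i$, formula \eqref{eq:field} gives $\St(W)=\bu^\top(\hat\ba^v-\ba)$. Since $(\bI^{-1}\bu)_i=d_i(u_i+\theta^\star)$, formula \eqref{eq:ode} gives $\St(W^\star)=\bu^\top\bI^{-1}(\overline{\log\bX}-\EE\log\bX)$. The difference of the two fields is
\[
W-W^\star=F+(\theta-\theta^\star)U,\qquad F:=\sum_{i,l}(u_i+\theta^\star)\Big(w_{il}-\frac{V_{il}^\star}n\Big)\partial_{il}.
\]

\emph{First remainder.} Lemmas \ref{lem:ibp}(iii) and \ref{lem:rem}(i), with $r_i^2\le\min\{d_i,r_i\}$ and \eqref{eq:norm}, give
\[
\EE[\St(F)^2]\le\frac K{n^2}\sum_i(u_i+\theta^\star)^2r_i^2\le\frac{K'}{n^2}.
\]

\emph{Second remainder.} Put $e_i:=s\,(m_i-d_i/d(s))$. Since $s\Delta=s\kappa/d(s)-e_0$ and $\St(U)=c_0-s\Delta$,
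\[
\theta-\theta^\star=\frac{\bu^\top\mathbf e+\theta^\star e_0}{s\Delta},\qquad U\theta=\frac{s\,\bu^\top\dot{\mathbf m}+\theta\,s\dot m_0}{s\Delta},\qquad U\St(U)=Uc_0+s\dot m_0 .
\]
By Lemma \ref{lem:rem}(ii), the Cauchy--Schwarz inequality and \eqref{eq:norm}, the first numerator is $O(\sqrt{\omega/n})$. With \eqref{eq:deltainv}, this gives $\theta-\theta^\star=O((n\omega)^{-1/2})$, and $\theta=O(1)$ because $\omega\ge\delta/2$. Lemma \ref{lem:rem}(iii) then gives $U\theta=O(1/n)$ and $U\St(U)=O(\omega/n)$. By Lemma \ref{lem:ibp}(ii),
\[
\EE\big[\St((\theta-\theta^\star)U)^2\big]=\EE\big[(\theta-\theta^\star)^2\,U\St(U)+(U\theta)^2\big]\le\frac K{n^2}.
\]
The effective dimension $\omega$ has cancelled.

\emph{Conclusion.} Given the other half, $\St(W-W^\star)$ has mean zero. It is also conditionally uncorrelated with each $T_j$ of its own half, because $T_j\St(W)$ has conditional mean $WT_j=u_j$, and $\EE[T_j\St(W^\star)]=(\bI\,\bI^{-1}\bu)_j=u_j$. Averaging the two halves, we obtain for the full sample
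\[
\bu^\top(\hat\ba-\ba)=\bu^\top\bI^{-1}\big(\overline{\log\bX}-\EE\log\bX\big)+Z,\qquad\EE(Z^2)\le K/N^2,
\]
where $Z$ is uncorrelated with the first term. That term has variance $1/N$, which proves (ii).

By Lemma \ref{lem:score} and the Berry--Esseen theorem, $\sqrt N$ times the first term is within $KN^{-1/2}$ of $\Phi$ in Kolmogorov distance. Chebyshev's inequality gives $\PP(\sqrt N|Z|>N^{-1/3})\le KN^{-1/3}$, and (iii) follows.
\end{proof}

\begin{remark}
The theorem is sharp in two respects. First, $\gamma\le n\sigma$, so by Theorem \ref{th:exist} an unbiased estimator from $N$ observations can exist on an open set only if $\sigma>1/N$ there. Hence no single $N_0$ can serve without a lower bound on $\sigma$.

Second, the excess $K/N$ has the optimal order. Vary $\alpha_1$ alone, let $\bu$ be the first column of $\bI$ at the true parameter, and put $\Psi_m:=\psi_m(\alpha_1)-\psi_m(s)\neq0$. The second-order bound of \cite{bhatt}, obtained by projecting onto the score and its centered square, gives
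\[
\mathcal R\ge1+\frac{\Psi_2^2}{\Psi_1\Psi_3+2N\Psi_1^3}
\]
for every estimator that is unbiased near $\ba$.
\end{remark}

\subsection{Comparison Study}
This subsection compares the estimators analytically. At every sample size, the risk ratios of the SAME and the MLE are unbounded over the parameters covered by Theorem \ref{th:main}.

\begin{proposition}\label{prop:compare}
Let $\bX_l$, $l\in[n]$, be a random sample from $\mathcal D_k(\ba)$.
\begin{enumerate}[(i)]
\item The SAME satisfies $\mathcal R(\breve\ba)\ge\kappa/n\ge(\omega-2)/(2n)$.
\item For fixed $n\ge2$ and $a>0$, the MLE at $\ba=a\one$ satisfies $\liminf_{k\to\infty}\mathcal R(\ba^{ML})/k>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\bu=\one$ and recall that $\one^\top\bI^{-1}\one\le s^2/\kappa$.

(i) From $\CC(X_i,\log X_i)=(s-\alpha_i)/s^2$ we get $\EE(C)=(n-1)(k-1)/(ns)$. Jensen's inequality gives $\EE(\breve\alpha_0)-s\ge s/(n-1)$, and the squared bias alone yields the claim.

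(ii) The function $\psi^{-1}$ is positive, increasing and strictly convex, and $\EE(\log G_{il})=\psi(a)$. By Jensen's inequality and monotone convergence, there is $\epsilon\in(0,1/2)$ with $\EE\,\psi^{-1}(\overline{\log G_i}-2\epsilon)>(1+\epsilon)a$. The likelihood equations read
\[
\psi(\alpha_i^{ML})=\overline{\log G_i}+\psi(\alpha_0^{ML})-\overline{\log G_0}.
\]
As $k\to\infty$, $\overline{\log G_0}-\log s\to0$ in probability. With probability tending to one, $\alpha_0^{ML}\ge(1-\epsilon)s$ therefore implies $\alpha_i^{ML}\ge\psi^{-1}(\overline{\log G_i}-2\epsilon)$ for all $i$. By the law of large numbers over $i$, it then implies $\alpha_0^{ML}>(1+\epsilon)s$. Thus $\PP(|\alpha_0^{ML}-s|\le\epsilon s)\to0$, and $\mathcal R\ge n\epsilon^2\kappa/2$ for large $k$. Finally, $\kappa\ge ka/(2+2a)-1$.
\end{proof}

\section{Multivariate Gamma Distribution}

\subsection{Distribution Overview}
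A vector $\bX\sim\mathcal{MG}_k(\ba,\beta)$ consists of the partial sums of independent $\mathcal G(\alpha_i,\beta)$ variables, where $\beta$ is the scale. Its increments divided by $X_k$ form a $\mathcal D_k(\ba)$ vector, independent of $X_k\sim\mathcal G(s,\beta)$. We use the rate $\lambda:=1/\beta$ and write $\mathbf J$ for the information matrix of $(\ba,\lambda)$.

\begin{lemma}\label{lem:mg}
For $\mathbf y=(\bu,t/\lambda)$ and $\bu':=\bu+t\one/s$,
\[
\bu'^\top\bI^{-1}\bu'+t^2/s\le(1+1/\kappa)\,\mathbf y^\top\mathbf J^{-1}\mathbf y .
\]
\end{lemma}
\begin{proof}
The blocks of $\mathbf J$ are $\operatorname{diag}(1/d_i)$, $-\one/\lambda$ and $s/\lambda^2$. Block inversion gives
\[
\mathbf y^\top\mathbf J^{-1}\mathbf y=\frac{t^2}s+\sum_iu_i'^2d_i+\frac{(\bu'^\top\mathbf d)^2}{s-\sum_id_i}.
\]
By \eqref{eq:d}, $s-\sum_id_i<\kappa+1$. Compare with Lemma \ref{lem:info}.
\end{proof}

\subsection{Estimators and Properties}
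The following estimator is Dirichlet-based in the sense of \cite{ot23}. Its rate component has the form used by \cite{papadatos} in the univariate case.

\begin{theorem}\label{th:mg}
Consider a random sample of size $N$ from $\mathcal{MG}_k(\ba,1/\lambda)$ with $\sigma\ge\delta$. Let $\hat\ba$ be the cross-fitted estimator of the associated Dirichlet sample, and let $\hat\lambda:=(\hat\alpha_0-1/N)/\overline{X_k}$. For $N\ge N_0$, the estimator $(\hat\ba,\hat\lambda)$ is unbiased and
\[
\mathcal R(\hat\ba,\hat\lambda)\le(1+K/N)(1+1/\kappa),
\]
where $K$ and $N_0$ depend only on $\delta$.
\end{theorem}
\begin{proof}
Write $\hat\lambda/\lambda=AY$, with $A:=(N\hat\alpha_0-1)/(Ns-1)$ and $Y:=(Ns-1)/(N\lambda\overline{X_k})$. The variable $Y$ is independent of $\hat\ba$, with mean $1$ and variance $1/(Ns-2)$. Theorem \ref{th:main} and Lemma \ref{lem:info} give $\EE(A)=1$ and $\VV(A)\le K/N$. Unbiasedness follows, and
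\[
\VV(\bu^\top\hat\ba+tAY)=\VV\big((\bu'+\xi\one)^\top\hat\ba\big)+\frac{t^2\,\EE(A^2)}{Ns-2},\qquad\xi:=\frac t{s(Ns-1)}.
\]
Here $\xi^2\,\one^\top\bI^{-1}\one\le Kt^2/(N^2s)$. Apply Theorem \ref{th:main}(ii) and the inequality $(x+y)^2\le(1+1/N)x^2+(1+N)y^2$. They show that $N$ times the variance is at most $(1+K'/N)(\bu'^\top\bI^{-1}\bu'+t^2/s)$. Lemma \ref{lem:mg} completes the proof.
\end{proof}
Since $\kappa\ge\omega/2-1$, this risk ratio tends to one whenever $N$ and $\omega$ both grow, at any relative rate.

\section{Conclusions}
For the Dirichlet family, a closed form, exact unbiasedness and efficiency can be had together, with a finite-sample guarantee that does not deteriorate with the dimension. The only restriction on the parameter is one that unbiasedness itself imposes. When unbiasedness alone is wanted, an elementary correction of the SAME works wherever any estimator does.

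Some matters remain open. The constants $K$ and $N_0$ have not been evaluated, so performance in small samples calls for a numerical study. The unbiased estimators are not guaranteed to be positive; truncation at zero cannot increase the mean squared error of a coordinate, but it gives up exact unbiasedness. For the Multivariate Gamma family, removing the factor $1+1/\kappa$ would require using the information on $\alpha_0$ carried by the totals.

\begin{thebibliography}{99}
\bibitem[Artstein et~al.(2004)]{abbn} Artstein, S., Ball, K., Barthe, F. and Naor, A. (2004). Solution of Shannon's problem on the monotonicity of entropy. \emph{J. Amer. Math. Soc.} 17, 975--982.
\bibitem[Bhattacharyya(1946)]{bhatt} Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1--14.
\bibitem[Chang et~al.(2023)]{chang} Chang, J. H., Lee, S. K. and Kim, H.-M. (2023). An asymptotically efficient closed-form estimator for the Dirichlet distribution. \emph{Stat} 12.
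\bibitem[Ebner et~al.(2023)]{ebner} Ebner, B., Fischer, A., Gaunt, R. E., Picker, B. and Swan, Y. (2023). Stein's method of moments. arXiv:2305.19031.
\bibitem[Gioia and Kenne~Pagui(2021)]{gioia} Gioia, V. and Kenne Pagui, E. C. (2021). Estimation of Dirichlet distribution parameters with bias-reducing adjusted score functions. arXiv:2103.02413.
\bibitem[Hudson(1978)]{hudson} Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. \emph{Ann. Statist.} 6, 473--484.
\bibitem[Lov\'asz and Vempala(2007)]{lv} Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
\bibitem[Neyman and Scott(1948)]{neyman} Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\bibitem[Nualart(2006)]{nualart} Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd edn. Springer.
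\bibitem[Oikonomidis and Trevezas(2023)]{ot23} Oikonomidis, I. and Trevezas, S. (2023). Moment-type estimators for the Dirichlet and the multivariate Gamma distributions. arXiv:2311.15025.
\bibitem[Oikonomidis and Trevezas(2026)]{ot26} Oikonomidis, I. and Trevezas, S. (2026). Asymptotic efficiency comparison of explicit Dirichlet shape estimators. arXiv:2611.26124.
\bibitem[Papadatos(2022)]{papadatos} Papadatos, N. (2022). On point estimators for Gamma and Beta distributions. arXiv:2205.10799.
\bibitem[Rosenthal(1970)]{rosenthal} Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.} 8, 273--303.
\bibitem[Rugh(1997)]{rugh} Rugh, H. H. (1997). Dynamical approach to temperature. \emph{Phys. Rev. Lett.} 78, 772--774.
\bibitem[Schick(1986)]{schick} Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.
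\bibitem[Tamae et~al.(2020)]{tamae} Tamae, H., Irie, K. and Kubokawa, T. (2020). A score-adjusted approach to closed-form estimators for the gamma and beta distributions. \emph{Jpn. J. Stat. Data Sci.} 3, 543--561.
\bibitem[Teplitsky and Zimmerman(2026)]{teplitsky} Teplitsky, Y. and Zimmerman, R. (2026). An asymptotic framework for closed-form estimators from surrogate estimating equations. arXiv:2611.08746.
\bibitem[Ye and Chen(2017)]{ye} Ye, Z.-S. and Chen, N. (2017). Closed-form estimators for the gamma distribution derived from likelihood equations. \emph{Amer. Statist.} 71, 177--181.
\end{thebibliography}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:h}
Let $a,b>0$, $s=a+b$, $\tau:=(1+a)/s$ and $h=h_{a,b}$. Then $ah\le1$, and
\[
ah(c)\ge\frac1{8(1+\tau)}\quad(c\le\tau),\qquad ah(c)\le2(\tau/c)^{1/(2+2\tau)}\quad(c>\tau).
\]
Moreover, $|a\,\partial_ah|+|b\,\partial_bh|\le h_{a/2,b/2}$. The integral $v$ in \eqref{eq:stieltjes} satisfies, with $z=x/\tau$,
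\[
\frac{\ell(z)}{8(1+\tau)}\le av\le\ell(z)+4(1+\tau),\qquad\frac1{8(1+\tau)(1+z)}\le-aDv\le1,\qquad a|D^2v|\le1.
\]
\end{lemma}
\begin{proof}
Let $P(t):=t^a(1+t)^b$, so that $D\log P(t)=(a+st)/(1+t)$. Then $h(c)$ is the mean of $1/(a+st)$ under the distribution function $P(t)/P(c)$ on $(0,c)$. Hence $1/(a+sc)\le h\le1/a$, which gives the lower bound for $a\ge1$. For $a<1$ and $c\le\tau$, the definition gives $ah\ge(1+c)^{-b-1}\ge e^{-2}/(1+\tau)$.

For $c>\tau$, splitting the mean at $y=\sqrt{\tau c}$ gives $ah\le P(y)/P(c)+\tau/y$. Since $D\log P\ge1/(1+\tau)$ on $[\tau,\infty)$, the upper bound follows. The bound on the parameter derivatives follows from $ye^{-y}\le e^{-y/2}$, applied under the integral defining $h$. For the last display, integrate the bounds on $h$ against $1/(x+c)$ and $x/(x+c)^2$, noting that $|D^2(x+c)^{-1}|\le x/(x+c)^2$.
\end{proof}

From now on, $\sigma\ge\delta$ with $\delta\in(0,1]$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\delta$ and on the moment orders involved. For deterministic $b>0$, we write $Y=O(b)$ if for each $p$ we have $\|Y\|_p\lesssim b$ once $n\ge n_0(p,\delta)$. For $Y\ge0$, we write $Y=\Omega(b)$ if $\EE[(Y/b)^{-\eta}]\lesssim1$ for some $\eta=\eta(\delta)>0$. Four rules are used repeatedly.
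\begin{enumerate}[(R1)]
\item $O$-bounds can be added over any number of terms (Minkowski) and multiplied over a bounded number of factors (H\"older).
\item For iid centered Euclidean vectors and $p\ge2$, $\|\,|\sum_{l\le n}\mathbf Y_l|\,\|_p\lesssim\sqrt n\,\|\,|\mathbf Y_1|\,\|_p$. This is the Marcinkiewicz--Zygmund inequality, whose constant is dimension-free.
\item Products, minima and fixed positive powers of boundedly many $\Omega(1)$ variables are $\Omega(1)$. So are reciprocals of positive variables with bounded mean and, by Jensen's inequality, deterministic convex combinations of $\Omega(1)$ variables.
\item If $Y(\bX_1,\bX_2)=\Omega(1)$, the average of $Y(\bX_l,\bX_{l'})$ over $l\ne l'$ has an $O(1)$ reciprocal. This includes ordinary sample means.
\end{enumerate}
To verify (R4), write the average as a convex combination of means of $m=\lfloor n/2\rfloor$ independent copies of $Y$. By the inequality of arithmetic and geometric means, each such mean has moment of order $-p$ at most $(\EE Y^{-p/m})^m\le(\EE Y^{-\eta})^{p/\eta}$, once $m\ge p/\eta$.

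We also use that $s\bX=\EE(\mathbf G\mid\bX)$. By Jensen's inequality,
\begin{equation}\label{eq:convex}
\EE f(s\bX)\le\EE f(\mathbf G)\quad\text{for every convex }f .
\end{equation}

\begin{lemma}\label{lem:beta}
Let $X\sim\mathcal B(a,b)$ with $s=a+b\ge\delta$. Put $r:=a/(1+a)$, $\varepsilon:=(1+a)^{-1/2}$ and $z:=sX/(1+a)$.
\begin{enumerate}[(i)]
\item $sX-a=O(1/\varepsilon)$, $z=O(1)$, $r\log z=O(\varepsilon)$ and $a\ell(sX)=O(1)$.
\item If $a\ge\delta/8$, then $sX=\Omega(a)$.
\item If $a\le b$, then $\sqrt{d(a)}\,|\log X-t|=\Omega(1)$, uniformly in $t\in\mathbb R$.
\item If $b\ge\delta$, then $r\ell(z)=\Omega(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G\sim\mathcal G(a,1)$ be the numerator of $X$. Its cumulants give $G-a=O(1/\varepsilon)$. In law, $\log G=\log G'-E/a$, with $G'\sim\mathcal G(a+1,1)$ and $E$ standard exponential. The cumulants of $\log G'$ give $\log(G'/(1+a))=O(\varepsilon)$, so
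\begin{equation}\label{eq:logG}
r\log\frac G{1+a}=O(\varepsilon).
\end{equation}
Next, $a\ell(G)=O(1)$: for the $p$-th moment, use $\ell(G)\le1/G$ if $a\ge2p$, and $\ell(G)\le\log2+|\log G|$ otherwise. Also, $\EE[(G/a)^{-\eta}]$ is bounded for $a\ge2\eta$. These facts and \eqref{eq:convex} prove (ii) and all of (i) except the logarithmic bound. That bound follows from \eqref{eq:logG}, from $r/s\le\varepsilon^2$, and from
\[
\log z=\EE\Big(\log\frac G{1+a}\Bigm|X\Big)+\log s-\psi(s).
\]

For (iii), a log-concave density on the line is bounded by the reciprocal of its standard deviation \citep[Lemma 5.5]{lv}. The logit of $X$ has a log-concave density and variance at least $1/d(a)$. Hence the density of $\log X$ is at most $\sqrt{d(a)/y}$ on the region $1-X\ge\sqrt y$, and
\[
\PP\big(\sqrt{d(a)}\,|\log X-t|\le y\big)\le2\sqrt y+\PP(1-X<\sqrt y).
\]
Since $b\ge s/2$, part (ii) gives $1-X=\Omega(1)$, and (iii) follows.

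For (iv), use $\ell(z)\ge1/(1+z)$ if $a\ge\delta$. If $a<\delta$, use $\ell(z)\ge|\log z|/(1+z)^2$, $r\asymp\sqrt{d(a)}$ and (iii).
\end{proof}

Lemma \ref{lem:beta} applies to every coordinate, with $b=s-\alpha_i\ge\delta$. Write $\varepsilon_i:=(1+\alpha_i)^{-1/2}$, $\tau_i:=(1+\alpha_i)/s$ and $z_i:=X_i/\tau_i$. Subadditivity of $a/(1+a)$ gives $\omega':=\sum_{i\ne i^\star}r_i\ge\delta/2$. Hence $\omega'\asymp\omega$ and $1\lesssim\omega\le s$.

\begin{lemma}\label{lem:sums}
Let $q\ge1$. Then $\EE(z_i^q)\lesssim r_i$. If the variables $M_i=O(1)$ are jointly independent of $\bX$, then $\sum_iM_iz_i^q=O(\omega)$. Moreover, $\sum_{i\ne i^\star}z_i=\Omega(\omega)$.
\end{lemma}
\begin{proof}
Minkowski's inequality, conditionally on $\bX$, reduces the second claim to $M_i=1$. By \eqref{eq:convex}, we may then replace $z_i$ by the independent variables $Y_i:=G_i/(1+\alpha_i)$ in all three claims. The Gamma moment formula gives $\EE(Y_i^q)\lesssim r_i$. The inequality of \cite{rosenthal} for nonnegative summands gives
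\[
\EE\Big[\Big(\sum_iY_i^q\Big)^p\Big]\lesssim\Big(\sum_i\EE Y_i^q\Big)^p+\sum_i\EE Y_i^{pq}\lesssim\omega^p .
\]
The Laplace transform of $\sum_{i\ne i^\star}Y_i$ is $\prod_{i\ne i^\star}(1+t/(1+\alpha_i))^{-\alpha_i}\le(1+t)^{-\omega'}$, by Bernoulli's inequality. Integrating against $t^{\eta-1}$ shows that the negative moments of this sum are at most those of $\mathcal G(\omega',1)$.
\end{proof}

In the next four lemmas, the weighted estimator uses $n$ observations, and the pilot uses an independent sample whose size differs from $n$ by at most one.

\begin{lemma}\label{lem:pilot}
Let $\Lambda_i$ be the largest of $\tilde\alpha_i/\alpha_i$, $(\tilde\alpha_0-\tilde\alpha_i)/(s-\alpha_i)$ and their reciprocals. Then $\Lambda_i=1+O(n^{-1/2})$.
\end{lemma}
\begin{proof}
Call $Y>0$ \emph{accurate} if $\max\{Y,1/Y\}=1+O(n^{-1/2})$. A ratio is accurate if its numerator and denominator differ by $O(n^{-1/2})$ and both have $O(1)$ reciprocals. Convex combinations of accurate variables are accurate, so it suffices to treat $\tilde\alpha_i/\alpha_i$.

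\emph{The total.} With $\bX'$ an independent copy of $\bX$, put
\[
Y_1:=\frac s\sigma(1-|\bX|^2),\qquad Y_2:=\frac{|s\bX-\ba|^2}\sigma,\qquad Y_3:=\frac{s^2|\bX-\bX'|^2}\sigma .
\]
The Dirichlet second moments give $\EE Y_1=\EE Y_2$. For $A\subset[k]$, let $X_A$ and $\alpha_A$ denote sums over $A$, and let $\operatorname{av}$ be the average over all $2^k$ subsets. Then
\[
Y_1=\frac{4s}\sigma\operatorname{av}X_A(1-X_A),\quad Y_2=\frac4\sigma\operatorname{av}(sX_A-\alpha_A)^2,\quad Y_3=\frac{4s^2}\sigma\operatorname{av}(X_A-X_A')^2 .
\]
Each term is unchanged by complementing $A$, and $a_A:=\min\{\alpha_A,s-\alpha_A\}\le\sigma$. Lemma \ref{lem:beta}(i), applied to the side with the smaller parameter, gives $Y_1,Y_2=O(1)$.

Further, $\operatorname{av}a_A\ge\operatorname{av}\alpha_A(s-\alpha_A)/s=(s^2-|\ba|^2)/(4s)\ge\sigma/4$. So at least one eighth of the subsets have $a_A\ge\sigma/8$. For those subsets, the terms of $Y_1$ and $Y_3$, with their prefactors, are $\Omega(1)$. This follows from Lemma \ref{lem:beta}(ii)--(iii), $d(a)\le a$, and $|x-x'|\ge\min\{x,x'\}|\log x-\log x'|$. By (R3), $Y_1,Y_3=\Omega(1)$.

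Now $\tilde s/s$ has numerator $\overline{Y_1}$ and denominator $\overline{Y_2}-|s\overline\bX-\ba|^2/\sigma$. By (R2), they differ by $O(n^{-1/2})$. The denominator is at least a quarter of the pair average of $Y_3$. By (R4), $\tilde s/s$ is accurate.

\emph{The coordinates.} The functions $1/(1+y)$, $y\ell(y)$ and $\ell(y)$ all satisfy $|D\log f|\le1$. Replacing $\tilde s$ by $s$ in $\tilde\alpha_i$ therefore changes it by a factor of at most $\max\{\tilde s/s,s/\tilde s\}^2$. After this replacement, $\tilde\alpha_i/\alpha_i$ is the ratio of the sample means of
\[
\frac{1-X_i}{1+sX_i}+sX_i\ell(sX_i)\qquad\text{and}\qquad\alpha_i\ell(sX_i).
\]
Their difference is the Stein transform of the one-observation field $\ell(sX_{i1})\partial_{i1}$, so it has mean zero. The first variable lies in $[s/(1+s),2]$. The second is $O(1)$, and by concavity of the logarithm it is at least $r_i\ell(z_i)=\Omega(1)$. Rules (R2) and (R4) finish the proof.
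\end{proof}

Let $V_i^\star:=d_iv_{\alpha_i,s-\alpha_i}$. Let $V_i$ be the multiple of the estimated weight $v_i$ for which $V_i(\tau_i)=V_i^\star(\tau_i)$. Rescaling a weight does not affect \eqref{eq:weighted}.

\begin{lemma}\label{lem:V}
With $z=x/\tau_i$, we have $|DV_i^\star|\le2r_i$ and $V_i^\star\lesssim r_i(1+|\log z|)$. There are variables $1\le B_i=O(1)$, depending only on the pilot sample, such that for all $x>0$,
\begin{gather*}
\frac{r_i}{B_i(1+z)}\le-DV_i\le B_ir_i,\qquad|D^2V_i|\le B_ir_i,\qquad|DV_i-DV_i^\star|\le\frac{B_ir_i}{\sqrt n},\\
\frac{r_i\ell(z)}{B_i}\le V_i\le B_ir_i(1+|\log z|),\qquad|V_i-V_i^\star|\le\frac{B_ir_i|\log z|}{\sqrt n}.
\end{gather*}
\end{lemma}
\begin{proof}
Note that $\tau_i\le1+1/\delta$ and $\alpha_ir_i<d_i<2\alpha_ir_i$. The claims on $V_i^\star$ follow from Lemma \ref{lem:h}.

If $(a,b)$ is within a factor $2\Lambda_i$ of $(\alpha_i,s-\alpha_i)$ in each coordinate, its value of $\tau$ is within a factor $4\Lambda_i^2$ of $\tau_i$. Lemma \ref{lem:h} then gives, with $A:=K\Lambda_i^K$ and $K$ large enough,
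\[
A^{-1}\le\alpha_iv_{a,b}(\tau_i)\le A,\qquad\frac1{A(1+z)}\le-\alpha_iDv_{a,b}\le A,\qquad\alpha_i|D^2v_{a,b}|\le A .
\]
Join the true and the estimated parameters by a segment in $(\log a,\log b)$, parametrized by $[0,1]$. Along it, the derivative of $h_{a,b}$ is at most $(\log\Lambda_i)h_{a/2,b/2}$ in absolute value. So $\alpha_iv_{a,b}(\tau_i)$ and $\alpha_iDv_{a,b}(x)$ change by at most $A\log\Lambda_i$.

This proves the first line with $B_i:=KA^3(1+\sqrt n\log\Lambda_i)$, which is $O(1)$ by Lemma \ref{lem:pilot}. The second line follows by integration: from $\infty$, where $V_i$ vanishes, for the lower bound, and from $\tau_i$ for the other two.
\end{proof}

Write $V_{il}:=V_i(X_{il})$, and similarly for $V_i^\star$ and the derivatives. Then $w_{il}=V_{il}/(n\overline{V_i})$ and $g_{il}=DV_{il}/(n\overline{V_i})$. Split $[n]$ into two blocks of nearly equal size, and for $l$ in a block $J$ put $M_{il}:=nB_i/\sum_{l'\notin J}V_{il'}$. These multipliers are constant over $l\in J$ and independent of the observations in $J$. By Lemmas \ref{lem:V} and \ref{lem:beta}(iv) and (R4),
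\begin{equation}\label{eq:M}
B_i/\overline{V_i}\le M_{il}=O(1),\qquad n|g_{il}|\le M_{il}r_i,\qquad nw_{il}\le M_{il}r_i(1+|\log z_{il}|)=O(1).
\end{equation}
By \eqref{eq:vmom}, $\EE V_{il}^\star=1$. Also $|V_{il}^\star-V_i^\star(\tau_i)|\le2r_i|\log z_{il}|=O(\varepsilon_i)$. Using Lemma \ref{lem:V} and (R2), we get
\begin{equation}\label{eq:fluct}
V_{il}^\star-1=O(\varepsilon_i),\qquad V_{il}-V_{il}^\star,\ \ \overline{V_i}-1,\ \ nw_{il}-V_{il}^\star\ =\ O(\varepsilon_i/\sqrt n).
\end{equation}
The last bound comes from the identity $nw_{il}-V_{il}^\star=[V_{il}-V_{il}^\star+V_{il}^\star(1-\overline{V_i})]/\overline{V_i}$.

\begin{lemma}\label{lem:delta}
$(s\Delta)^{-1}=O(1/\omega)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:V}, $V_i-r_i\ell(z)/B_i$ is nonincreasing. Therefore
\begin{align*}
s(\overline{X_i}-m_i)&=\frac1{2n^2\overline{V_i}}\sum_{l\ne l'}s(X_{il}-X_{il'})(V_{il'}-V_{il})\\
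&\ge\frac1{2n^2B_i\overline{V_i}}\sum_{l\ne l'}\alpha_i(z_{il}-z_{il'})\big(\ell(z_{il'})-\ell(z_{il})\big).
\end{align*}
For independent observations $\bX,\bX'$, put $\varphi_i:=\min\{1,\alpha_i(1-z_i'/z_i)(\ell(z_i')-\ell(z_i))\}$. Let $P_i$ be the pair average of $z_i\varphi_i$, so that $P_i\le\overline{z_i}$. Summing over $i$ and using the Cauchy--Schwarz inequality,
\[
4s\Delta\ge\sum_i\frac{P_i}{B_i\overline{V_i}}\ge\frac{(\sum_iP_i)^2}{\sum_iB_i\overline{V_i}\,\overline{z_i}}.
\]
The last denominator is the average over $l,l'$ of $\sum_iB_iV_{il'}z_{il}$. This sum is $O(\omega)$ for $l\ne l'$ by Lemma \ref{lem:sums}, and for $l=l'$ because $z_{il}V_{il}=O(r_i)$. By (R4), it remains to show that $\sum_{i\ne i^\star}z_i\varphi_i=\Omega(\omega)$.

Let $i\ne i^\star$ and $y:=|\log X_i-\log X_i'|$. Then $|1-z_i'/z_i|\ge y/(1+y)$ and $|\ell(z_i')-\ell(z_i)|\ge y/(1+z_i+z_i')$. Since $\max\{d_i,\sqrt{d_i}\}\le\sqrt2\,\alpha_i$,
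\[
\varphi_i^{-1}\lesssim(1+z_i)(1+z_i')\Big(1+\frac1{\sqrt{d_i}\,y}\Big)^2 .
\]
As $\alpha_i\le s-\alpha_i$, Lemma \ref{lem:beta}(iii) gives $\EE(\varphi_i^{-\eta}\mid\bX)\lesssim1+z_i$ for some $\eta>0$. Hence $\EE(z_i\varphi_i^{-\eta})\lesssim r_i$. With sums over $i\ne i^\star$, H\"older's inequality gives
\[
\frac{\sum z_i\varphi_i}\omega\ge\Big(\frac{\sum z_i}\omega\Big)^{1+1/\eta}\Big(\frac{\sum z_i\varphi_i^{-\eta}}\omega\Big)^{-1/\eta}.
\]
Both factors are $\Omega(1)$, by Lemma \ref{lem:sums} and (R3).
\end{proof}

\begin{lemma}\label{lem:rem}
Let $f_{il}:=w_{il}-V_{il}^\star/n$ and $e_i:=s(m_i-d_i/d(s))$. Then:
\begin{enumerate}[(i)]
\item $\sum_lsX_{il}f_{il}^2+\sum_{l,l'}(D_{il'}f_{il})^2=O(r_i^2/n^2)$.
\item $\sum_ie_i^2/d_i=O(\omega/n)$ and $e_0=O(\omega/\sqrt n)$.
\item $Uc_0$ and $s\dot m_0$ are $O(\omega/n)$, and so is $s\,\bu^\top\dot{\mathbf m}$ if $\sum_iu_i^2d_i\le1$.
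\end{enumerate}
\end{lemma}
\begin{proof}
Call $i$ \emph{small} if $\alpha_i<1$ and \emph{large} otherwise. For small $i$, $d_i\asymp r_i^2$ and $sX_{il}\le2z_{il}$. For large $i$, $r_i\ge1/2$ and $d_i\asymp\alpha_i\asymp\varepsilon_i^{-2}$. There are at most $2\omega$ large indices. For every $i$, $\sqrt{z_{il}}\,(1+|\log z_{il}|)\lesssim1+z_{il}=O(1)$. With \eqref{eq:M}, this gives
\begin{equation}\label{eq:w}
sX_{il}w_{il}^2=O(d_i/n^2)\ \text{ for all }i,\qquad nz_{il}w_{il},\ sm_i=O(r_i)\ \text{ for small }i.
\end{equation}

(i) We have $\sqrt{sX_{il}}\,f_{il}=O(r_in^{-3/2})$. For large $i$, this follows from \eqref{eq:fluct}. For small $i$, the identity after \eqref{eq:fluct} gives $|f_{il}|\le r_i(1+|\log z_{il}|)\,O(n^{-3/2})$, which suffices. Next,
\[
D_{il'}f_{il}=\II_{\{l=l'\}}\big(g_{il}-DV_{il}^\star/n\big)-w_{il}g_{il'}=\II_{\{l=l'\}}O(r_in^{-3/2})+O(r_in^{-2}),
\]
by Lemma \ref{lem:V}, \eqref{eq:M} and \eqref{eq:fluct}. Squaring and summing proves (i).

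(ii) Put $\zeta_{il}:=sX_{il}-\alpha_i$ and $\mu_i:=sd_i/d(s)$. By \eqref{eq:vmom} and \eqref{eq:d}, $\mu_i=\EE(sX_{il}V_{il}^\star)\lesssim d_i$. For large $i$, \eqref{eq:fluct} and (R2) give
\[
e_i-\overline{\zeta_i}=\overline{\zeta_i(nw_i-V_i^\star)}+\overline{\zeta_i(V_i^\star-1)}-\EE[\zeta_{i1}(V_{i1}^\star-1)]=O(n^{-1/2}).
\]
Since $\overline{\zeta_i}=O(\sqrt{\alpha_i/n})$, it follows that $e_i^2/d_i=O(1/n)$.

For small $i$, let $Y_{il}:=(sX_{il}-\mu_i)V_{il}^\star/r_i$ and $y_{il}:=(z_{il}+r_i^2)(1+|\log z_{il}|)$. Then $\EE Y_{il}=0$ and $|Y_{il}|\lesssim y_{il}$. From $e_i=\sum_lw_{il}(sX_{il}-\mu_i)$ and Lemma \ref{lem:V},
\[
\frac{|e_i|}{r_i}\lesssim\frac1n\sum_J\Big|\sum_{l\in J}M_{il}Y_{il}\Big|+n^{-3/2}\sum_lM_{il}y_{il},
\]
where $J$ runs over the two blocks. Since $y_{il}^2\lesssim z_{il}+z_{il}^3+O(r_i^2)$, Lemma \ref{lem:sums} gives $\sum_{\text{small}}M_{il}^2y_{il}^2=O(\omega)$. Now take Euclidean norms over the small indices. Apply (R2) to each block sum, conditionally on the pilot and the other block, and apply the triangle inequality to the last term. Both contributions are $O(\sqrt{\omega/n})$, which proves the first claim.

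For the second claim, $\sum_i\overline{\zeta_i}=0$, so
\[
e_0=\sum_{\text{large}}(e_i-\overline{\zeta_i})+\sum_{\text{small}}e_i-\sum_{\text{small}}\overline{\zeta_i}.
\]
Each sum is $O(\omega/\sqrt n)$. For the first, this was shown termwise. For the second, use the Cauchy--Schwarz inequality and $\sum_{\text{small}}d_i\lesssim\omega$. For the third, use (R2) and $\sum_{\text{small}}sX_{il}=O(\omega)$.

(iii) Put $b_l:=\sum_jX_{jl}(w_{jl}-1/n)$, so that $t_{il}=w_{il}-1/n-b_l$ and $\sum_iX_{il}t_{il}=0$. Then
\begin{equation}\label{eq:energy}
sb_l^2+\sum_isX_{il}t_{il}^2=\sum_isX_{il}(w_{il}-1/n)^2=O(\omega/n^2).
\end{equation}
Indeed, a large index contributes $O(n^{-2})$ by \eqref{eq:fluct}. A small index contributes at most $2sX_{il}w_{il}^2+4z_{il}/n^2$, and these terms are summed by \eqref{eq:w} and Lemma \ref{lem:sums}. Since $\omega\le s$, it follows that $b_l=O(1/n)$ and
\[
t_{il}=O\big((\varepsilon_i+\sqrt{\omega/s})/n\big)=O(1/n).
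\]
We have $D_{il'}g_{il}=\II_{\{l=l'\}}D^2V_{il}/(n\overline{V_i})-g_{il}g_{il'}$. Together with \eqref{eq:M} and the formula for $D_{il'}w_{il}$, this gives $D_{il}c_i=O(r_i/n)$. Therefore $Uc_0=\sum_{i,l}t_{il}D_{il}c_i=O(\omega/n)$.

Next put $q_{il}:=s(X_{il}-m_i)g_{il}$. We claim that
\begin{equation}\label{eq:q}
\sum_i|q_{il}t_{il}|/r_i=O(\omega/n^2).
\end{equation}
For large $i$, $s(X_{il}-m_i)=\zeta_{il}-\sum_{l'}w_{il'}\zeta_{il'}=O(\sqrt{\alpha_i})$, so the summand is $O\big(n^{-2}(1+\sqrt{\alpha_i\omega/s})\big)$. These bounds add up to $O(\omega/n^2)$, because $\sum_{\text{large}}\sqrt{\alpha_i}\le\sqrt{2\omega s}$. For small $i$, the summand is at most
\[
\frac{M_{il}}n\Big[2z_{il}w_{il}+sm_i|t_{il}|+2z_{il}\big(1/n+|b_l|\big)\Big].
\]
The first two terms contribute $O(r_i/n^2)$ by \eqref{eq:w}. The third sums to $O(\omega/n^2)$ by Lemma \ref{lem:sums}. This proves \eqref{eq:q}.

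Finally, $s\dot m_i=\sum_lt_{il}(sX_{il}w_{il}+q_{il})$. In the sum over $i$, we may replace $w_{il}$ by $w_{il}-1/n$, since $\sum_iX_{il}t_{il}=0$. Then \eqref{eq:energy} and \eqref{eq:q} give $s\dot m_0=O(\omega/n)$. If $\sum_iu_i^2d_i\le1$, then $|u_i|\le1/r_i$, and
\[
|s\,\bu^\top\dot{\mathbf m}|\le\sum_l\Big[\Big(\sum_iu_i^2sX_{il}w_{il}^2\Big)^{1/2}\Big(\sum_isX_{il}t_{il}^2\Big)^{1/2}+\sum_i\frac{|q_{il}t_{il}|}{r_i}\Big].
\]
By \eqref{eq:w}, \eqref{eq:energy} and \eqref{eq:q}, this is $O((\sqrt\omega+\omega)/n)=O(\omega/n)$.
\end{proof}

\begin{lemma}\label{lem:score}
If $\bu^\top\bI^{-1}\bu=1$, then $\|\bu^\top\bI^{-1}(\log\bX-\EE\log\bX)\|_4\lesssim1$.
\end{lemma}
\begin{proof}
Put $Y_i:=\log G_i-\psi(\alpha_i)$ and $Y_i':=d_iY_i-(G_i-\alpha_i)$. The variable in question is the conditional expectation, given $\bX$, of
\[
\sum_iu_id_iY_i+\theta^\star\sum_iY_i',\qquad\theta^\star=\bu^\top\mathbf d/\kappa .
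\]
Each sum has independent centered terms. By \eqref{eq:logG}, $d_iY_i=O(\sqrt{d_i})$, so the first sum has a bounded fourth moment by \eqref{eq:norm}.

For the second sum, it suffices to show that the second and fourth moments of $Y_i'$ are $\lesssim r_i$. Indeed, then $\EE[(\sum_iY_i')^4]\lesssim\omega^2$, and \eqref{eq:norm} applies. For $\alpha_i<1$, the bound holds separately for $d_iY_i$ and for $G_i-\alpha_i$. For $\alpha_i\ge1$, put $y:=G_i/\alpha_i$ and write
\[
Y_i'=\alpha_i(\log y-y+1)+\alpha_i\big(\log\alpha_i-\psi(\alpha_i)\big)-(\alpha_i-d_i)Y_i .
\]
Since $|\log y-y+1|\le|y-1|\,|\log y|=O(1/\alpha_i)$, all three terms are $O(1)$.
\end{proof}

\end{document}
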